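\documentclass[reprint,amsmath,amssymb,aps,physrev]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}

\begin{document}

\title{Every open set is the region of universal approximation\\ of a family of binary spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Universal spin models are universal approximators of probability distributions, and they have a simple characterization. We prove that no comparable characterization of universal approximators exists. We consider the model generated by one many-body interaction between binary spins, placed on arbitrary hypergraphs with trainable non-negative couplings. If the interaction depends affinely on $m$ parameters, the region in which the model is universal is described by finitely many linear inequalities. We show that the region in which it is a universal approximator can be any open subset of $[0,1]^m$, and nothing else, with an interaction order that depends only on $m$. The same construction shows that universal approximation is undecidable for a single integer-valued interaction on $50$ spins. It also gives a continuum of interactions of which none generates a universal approximator, while any two together do, so no countable list of obstructions is complete. The sign restriction is essential: with couplings of both signs, universality and universal approximation coincide.
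\end{abstract}

\maketitle

A spin model can imitate another one through its energies or through its probabilities. It is called universal if its low energy sector can reproduce every spin system \cite{De16,Re24}. It is called a universal approximator if marginals of its Boltzmann distributions come arbitrarily close to every probability distribution. The second property is the one that matters for energy based machine learning models, such as restricted Boltzmann machines (RBMs) \cite{LR08}.

Reinhart and De les Coves proved that the first property implies the second \cite{Re25}, and later extended the connection to efficient representations \cite{Re26}. The known characterization of universal spin models thereby gives sufficient conditions for universal approximation. They point out that a characterization of universal approximators was lacking, and ask how different instances of universality compare. One might expect a finite test. There is one for Boolean gates \cite{Po41}, and universality of quantum gates is decidable too \cite{Iv07}.

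In this paper, we prove that universal approximators admit no such test. We work with binary spins and with models closed under non-negative linear combinations, the operation used in \cite{Re25}. Our main result determines all possible phase diagrams of universal approximation: as the generating interaction moves through an affine family, the region of universal approximation is open, and every open set occurs (Theorem~\ref{thm:open}). We also show that universal approximation is undecidable for one interaction on $50$ spins (Theorem~\ref{thm:undec}), and that it has a continuum of mutually incompatible obstructions (Theorem~\ref{thm:continuum}). Universality of the same models has four obstructions.

The closest earlier work is on functional clones, which are sets of weight functions closed under products, marginals and limits \cite{Bu13,Bu17}. For binary spins, the largest clones are understood when all fields are available \cite{Bu13}. Classifications also exist with one field of each sign \cite{Ba20}, and for a counting closure of unweighted relations \cite{BH15}. Without fields, Ref.~\cite{Bu17} exhibits three maximal clones, shows that the lattice of all clones is uncountable, and notes that membership in a clone might be undecidable. Uncomputable phase diagrams are known for the thermodynamic limit of quantum lattice models \cite{Ba21}. Constructions of that kind control how interactions fit together through a fixed lattice and many local states. Here each spin has two states, every argument of the interaction may be attached to any spin, and every coupling may have any strength. Most of our work goes into proving one correlation inequality under all these choices at once.

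\emph{Generated models and two notions of universality}.---
An \emph{interaction} on $n$ spins is a function $H\colon\{0,1\}^n\to\mathbb R$. A set $\mc H$ of interactions \emph{generates} the spin model $\mc M(\mc H)$ of all finite systems $S$ with Hamiltonian
\begin{equation}
H_S(\mb s)=\sum_e J_e\,H_e(\mb s_e),\qquad J_e\ge0,\quad H_e\in\mc H .
\end{equation}
Here $e$ runs over a finite list of tuples of spins, and a spin may occur repeatedly in a tuple. The Boltzmann distribution of $S$ is proportional to $e^{-H_S}$.

Following \cite{Re25}, $S$ \emph{simulates} a system $T$ on a subset of its spins with cut-off $\Delta$ if the following holds after an energy shift. Each configuration of $T$ with energy at most $\Delta$ has a unique extension to $S$ of the same energy, and the remaining configurations of $S$ have energy at least $\Delta$. A model is \emph{universal} if it simulates every system with every cut-off. It is a \emph{universal approximator} if every distribution on finitely many spins is a limit of marginals of its Boltzmann distributions. We use that RBMs, whose Hamiltonians consist of fields $as$ and pair terms $Jss'$, have both properties, and that simulations compose \cite{Re25,Re24,LR08}.

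An interaction is \emph{submodular} if $H(\mb s\wedge\mb t)+H(\mb s\vee\mb t)\le H(\mb s)+H(\mb t)$ for all $\mb s,\mb t$. Equivalently, fixing all but two arguments always leaves a pair term with $J\le0$, up to fields and a constant. The next two statements adapt known arguments and serve as our baseline. The first follows the classification of Boolean soft constraints \cite{Co06}.

\begin{theorem}\label{thm:spin}
$\mc M(\mc H)$ is universal if and only if each of the following properties fails for some $H\in\mc H$:
\begin{enumerate}
\item the all zero configuration $\mb 0$ minimizes $H$;
\item the all one configuration $\mb 1$ minimizes $H$;
\item $H$ is invariant under flipping all spins;
\item $H$ is submodular.
\end{enumerate}
\end{theorem}

\begin{proof}
Each property survives non-negative linear combinations and minimization over auxiliary spins. It is therefore inherited by every target simulated with a large cut-off, which proves necessity.

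For sufficiency, we first build two spins $s,s'$ with unique ground state $(1,0)$. Placing $s$ in some arguments of an interaction and $s'$ in the others gives a function $h(s,s')$. Suppose that some $H$ has $H(\mb0)<H(\mb1)$. Then a large multiple of $H(s',\dots,s')$ fixes $s'=0$, and the failure of property 1 gives an $h$ with $h(1,0)<h(0,0)$, which fixes $s=1$. The case $H(\mb0)>H(\mb1)$ is symmetric. If always $H(\mb0)=H(\mb1)$, some $h$ has $h(1,0)<h(0,0)=h(1,1)$. If it has a tie between $(1,0)$ and $(0,1)$, we break it with a small term violating property 3. We swap the two spins if needed.

After scaling, these two spins serve as constants. The failure of properties 1 and 2 then gives all fields, and that of property 4 gives all pair terms with $J>0$. With these we can force an auxiliary spin to equal $1-s'$, which gives $J<0$. All auxiliary spins have unique low energy values. Hence every RBM is simulated, and so is every system.
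\end{proof}

The second is a version, for trainable couplings, of arguments in \cite{Bu13,Ba20}. We say that a spin \emph{prefers} a value if it takes this value with probability larger than $1/2$.

\begin{lemma}\label{lem:criterion}
$\mc M(\mc H)$ is a universal approximator if and only if some spin of some system prefers $0$, some spin of some system prefers $1$, and some $H\in\mc H$ is not submodular.
\end{lemma}

\begin{proof}
The first two conditions are clearly necessary. If all interactions are submodular, the four functions theorem \cite{AD78} shows that every two-spin marginal obeys $p(00)p(11)\ge p(01)p(10)$, so the third is necessary too.

Conversely, call a real function \emph{effective} if, up to additive constants, it is a limit of functions $-\log p$ with $p$ a marginal of the model. Effective functions are closed under sums, limits and integrating out spins. Scale the couplings of the two given systems continuously to zero. This shows that all small fields of either sign are effective, and hence all fields are. Strong fields fix spins, so the non-submodular interaction gives all pair terms with $J>0$. A negated copy of a spin gives $J<0$. Thus every RBM is effective.
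\end{proof}

Properties 3 and 4 obstruct both notions. If $\mc H=-\mc H$ and these two fail, then so do properties 1 and 2. Hence \emph{with couplings of both signs, the two notions coincide}. With non-negative couplings, $\mb0$ may be a ground state of every system while entropy makes some spin prefer $1$, as in order by disorder \cite{Vi80}. Lemma~\ref{lem:criterion} does not bound the size of the system in which this first happens. We now show that it can depend on an arbitrary computation.

\emph{From automata to interactions}.---
An \emph{automaton} of dimension $d\ge6$ with $p\ge0$ letters consists of a vector $u\in\mathbb R^d$, linear maps $B_1,\dots,B_p$ of $\mathbb R^d$, and a linear form $\varphi$. The vectors $B_{j_k}\cdots B_{j_1}u$ with $k\ge0$ are \emph{reachable}. The automaton \emph{accepts} if $\varphi$ is positive on some reachable vector.

Let $N=d+1$. A \emph{connector} is a group of $\binom N2$ arguments, called ports, indexed by the edges of the complete graph on $\{1,\dots,N\}$. The \emph{star} $\mb a_i$ is the pattern that equals $1$ exactly on the edges at vertex $i$. Thus each port lies in two stars, and two stars share exactly one port. Patterns other than $\mb0$ and the stars are \emph{stray}. We store a vector $x\in\mathbb R^N$ in the weight function
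\begin{equation}
g_x(\mb z)=\begin{cases}1&\text{if }\mb z=\mb0\\ x_i&\text{if }\mb z=\mb a_i\\ 0&\text{if }\mb z\text{ is stray.}\end{cases}
\end{equation}

Fix a rational $b\in(0.2,0.22)^N$ with distinct entries, and let $\theta=b\cdot b$. We identify $\mathbb R^d$ with the hyperplane $b^\perp$ through a rational basis, and use the Euclidean norm of $\mathbb R^N$. Write $x^\pi=(x_{\pi(i)})_i$ for a permutation $\pi$. Since $b\cdot b^\pi<\theta$ for $\pi\neq\mathrm{id}$, there is a rational $\eta>0$ such that every $x=b+\xi$ with $|\xi|\le\eta$ satisfies
\begin{equation}\label{eq:gap}
x\in[0.2,0.22]^N,\qquad b\cdot x^\pi\le\theta-\eta\quad(\pi\ne\mathrm{id}).
\end{equation}
Let $C=20+N/\eta$. Positive rescaling does not affect acceptance, so we may \emph{normalize} the automaton so that
\begin{equation}\label{eq:norm}
|u|\le\eta,\qquad \|B_j\|\le 1/C,\qquad\|\varphi\|\le1/C .
\end{equation}

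A connector is read through two functions of its pattern. The \emph{signal} $\sigma(\mb a_i)$ is the orthogonal projection of the $i$th unit vector onto $b^\perp$, and $\sigma$ vanishes on all other patterns. The \emph{deficit} is
\begin{equation}
\Lambda(\mb y)=\begin{cases}\theta&\text{if }\mb y=\mb0\\ -b_i&\text{if }\mb y=\mb a_i\\ N&\text{if }\mb y\text{ is stray.}\end{cases}
\end{equation}
For a weight function $W$ we write $\sigma(W)=\sum_{\mb y}W(\mb y)\sigma(\mb y)$, and similarly $\Lambda(W)$. For $\xi\in b^\perp$,
\begin{equation}\label{eq:read}
\sigma(g_{b+\xi})=\xi,\qquad \Lambda(g_{b+\xi})=0 .
\end{equation}
In words, a correctly attached connector delivers its stored vector with no deficit. We will see that any other attachment causes a deficit that outweighs the error in the signal.

We now define $p+2$ weight functions, called \emph{tiles}:
\begin{equation}\label{eq:tiles}
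\begin{aligned}
&\text{start:}&&g_{b+u}(\mb z),\\
&\text{letter }j\text{:}&&2^{-|\mb y|}\,g_{X_j(\mb y)}(\mb z),\\
&\text{readout:}&&2^{-|\mb y|}\,r(\mb y)^{c}.
\end{aligned}
\end{equation}
The connector $\mb y$ is the \emph{input}, and $|\mb y|$ is its number of ones. The \emph{output} is the connector $\mb z$, or the single port $c$. Further,
\begin{equation}\label{eq:Xr}
\begin{aligned}
X_j(\mb y)&=b+\varepsilon2^{|\mb y|}\bigl(B_j\sigma(\mb y)-\Lambda(\mb y)\mb1\bigr),\\
r(\mb y)&=1+\varepsilon2^{|\mb y|}\bigl(\varphi(\sigma(\mb y))-\Lambda(\mb y)\bigr).
\end{aligned}
\end{equation}
The rational $\varepsilon\in(0,1)$ depends only on $N$, and is so small that for every normalized automaton
\begin{equation}\label{eq:range}
X_j(\mb y)\in[0.2,0.22]^N,\qquad r(\mb y)\in[0.9,1.1].
\end{equation}
A \emph{network} is a finite set of spins with finitely many tiles placed on arbitrary tuples of them. The weight of a configuration is the product of the values of the tiles.

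Finally, we combine the tiles $F_1,\dots,F_{p+2}$ into one interaction. Regard each as a function of two connectors $\mb y,\mb z$, with $c$ the first port of $\mb z$. Add spins $w_0,\dots,w_{p+2}$ and set
\begin{equation}\label{eq:H}
H(\mb y,\mb z,\mb w)=-\sum_{k=1}^{p+2}F_k(\mb y,\mb z)\,[w_0=w_k],
\end{equation}
where the bracket is $1$ if the equality holds and $0$ otherwise. This is an interaction on
\begin{equation}\label{eq:n}
n=d(d+1)+p+3
\end{equation}
spins. It depends affinely on $(u,B_1,\dots,B_p,\varphi)$, with rational coefficients.

\begin{theorem}\label{thm:automaton}
Let $H$ be the interaction of a normalized automaton. If the automaton accepts, then $\mc M(H)$ is a universal approximator. Otherwise, no spin of any system in $\mc M(H)$ prefers $1$. In neither case is $\mc M(H)$ universal.
\end{theorem}

\begin{proof}
Each tile attains its maximum $1$ at $\mb0$. So $\mb0$ minimizes $H$, and the last claim follows from Theorem~\ref{thm:spin}.

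Suppose that the automaton does not accept. Lemma~\ref{lem:final} of the supplemental material shows that, for every spin $v$ of every network, the configurations with $s_v=1$ have at most the total weight of those with $s_v=0$. For $S\in\mc M(H)$, expand $e^{-H_S}$ as a power series in the couplings. Each term is a non-negative multiple of a product of tiles and equality brackets. Merging the spins that are required to be equal turns this product into a network. The inequality thus holds term by term, and no spin of $S$ prefers $1$.

Suppose that $\varphi(B_{j_k}\cdots B_{j_1}u)>0$. Form a chain of the start tile, the letters $j_1,\dots,j_k$ and the readout, identifying each output connector with the next input. By Eqs.~\eqref{eq:read}--\eqref{eq:Xr}, summing letter $j$ against the input weights $g_{b+\xi}$ gives $Z\,g_{b+\varepsilon B_j\xi/Z}$, where $Z=\sum_{\mb y}2^{-|\mb y|}g_{b+\xi}(\mb y)\ge1$. Hence the readout receives weights proportional to $g_{b+\xi}$, with $\xi$ a positive multiple of $B_{j_k}\cdots B_{j_1}u$. The weight of $c=1$ exceeds that of $c=0$ by a positive multiple of $\varphi(\xi)$, so in this network $c$ prefers $1$. In the network consisting of one start tile, every spin prefers $0$.

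We transfer these preferences to $\mc M(H)$. Take a network with tiles $F_{k_1},\dots,F_{k_L}$ and a spin $v_0$ of it, and add spins $v_1,\dots,v_L$. For each $l$, place $H$ with coupling $J$ on the spins of the $l$th tile, with $w_0$ on $v_{l-1}$, with $w_{k_l}$ on $v_l$, and with fresh spins in all remaining arguments. We have
\begin{equation}
\sum_{w}(-1)^{w}e^{JF[w_0=w]}=(-1)^{w_0}\bigl(e^{JF}-1\bigr),
\end{equation}
while each fresh $w_k$ contributes $e^{JF_k}+1=2+\mc O(J)$. Summing over $v_L,\dots,v_1$ in turn, the unnormalized expectation of $(-1)^{s_{v_L}}$ becomes
\begin{equation}\label{eq:transfer}
\kappa J^L\sum_{\mb s}(-1)^{s_{v_0}}\prod_{l=1}^L F_{k_l}+\mc O(J^{L+1}),
\end{equation}
with $\kappa>0$ and $\mb s$ running over configurations of the network. For small $J>0$, the spin $v_L$ therefore inherits the preference of $v_0$. So both preferences occur in $\mc M(H)$.

If $w_k=w_0$ holds only for the start tile, then $H=-g_{b+u}(\mb z)$. This is not submodular, because $\mb a_1\wedge\mb a_2$ and $\mb a_1\vee\mb a_2$ are stray. Lemma~\ref{lem:criterion} finishes the proof.
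\end{proof}

Theorem~\ref{thm:automaton} remains true if tuples must consist of distinct spins. Indeed, place $H$ with fresh spins in all arguments but $w_0$ and $w_1$. As its coupling grows, it enforces $w_0=w_1$ without favouring either value, so repeated spins can be replaced by copies.

\emph{Every open set is a phase diagram}.---
Given interactions $H_0,\dots,H_m$ on the same spins, let $H_t=H_0+\sum_{i=1}^m t_iH_i$. The \emph{region of universal approximation} of this affine family is the set of $t\in[0,1]^m$ for which $\mc M(H_t)$ is a universal approximator. By Theorem~\ref{thm:spin}, the corresponding region of universality is a Boolean combination of finitely many half-spaces.

Open sets are understood relative to the cube. A set is \emph{effectively open} if it is the intersection of the cube with the union of a recursively enumerable list of open balls with rational centres and radii. The centres can be taken in the cube.

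\begin{theorem}\label{thm:open}
For every $m$ there is an $n$ with the following property. A set $O\subseteq[0,1]^m$ is the region of universal approximation of an affine family of interactions on $n$ spins if and only if it is open.

Moreover, $O$ is the region of a family with integer-valued $H_0,\dots,H_m$, on some number of spins, if and only if it is effectively open.
\end{theorem}

\begin{proof}
Each condition of Lemma~\ref{lem:criterion} says that one of countably many continuous functions of $t$ is positive, since rational couplings suffice. Hence the region is open. For integer-valued interactions these functions are uniformly computable, so the region is effectively open.

Now let $O$ be effectively open. Write its balls as $\{t:|kt-c|^2<l\}$, where $(k,c,l)$ runs over a recursively enumerable subset of $\mathbb N^{m+2}$. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma93}, there is an integer polynomial $P$ such that $(k,c,l)$ belongs to this subset if and only if $P(k,c,l,z)=0$ for some tuple $z$ of natural numbers. Put $y=(k,c,l,z)$ and
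\begin{equation}
Q(t,y)=l-|kt-c|^2-l\,P(y)^2 .
\end{equation}
Then a point $t$ of the cube lies in $O$ if and only if $Q(t,y)>0$ for some tuple $y$ of natural numbers.

With $t_0=1$, write $Q(t,y)=\sum_{i,j=0}^m t_it_jQ_{ij}(y)$. Consider the space of tuples $(q_0,\dots,q_m)$ of polynomials in $y$ whose degrees are at most the largest degree of a $Q_{ij}$. On it, define an automaton by
\begin{equation}
u_t=\Bigl(\sum_jt_jQ_{ij}\Bigr)_{i},\qquad \varphi_t(q)=\sum_it_i\,q_i(0),
\end{equation}
with one letter for each variable of $y$, which shifts this variable by $1$. The values of $\varphi_t$ on reachable vectors are exactly the numbers $Q(t,y)$. So the automaton accepts if and only if $t\in O$. Its data are affine in $t$, and rational factors independent of $t$ normalize it on the whole cube. Theorem~\ref{thm:automaton} gives a rational affine family with region $O$. Clearing denominators does not change the generated models.

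For general open sets we use one effectively open set in dimension $m+1$. Enumerate the rational balls $D_1,D_2,\dots$ of $\mathbb R^m$. Let $V_j$ be a finite union of rational open intervals, computable from $j$, that meets the middle-thirds Cantor set exactly in the points whose $j$th ternary digit is $2$. The intersection of $\bigcup_jD_j\times V_j$ with $[0,1]^{m+1}$ is effectively open. It is therefore the region of a family $H_{t,\tau}$, whose number of spins depends only on $m$. Given an open $O$, fix $\tau$ to be the point of the Cantor set whose $j$th digit is $2$ exactly when $D_j\cap[0,1]^m\subseteq O$. The family $t\mapsto H_{t,\tau}$ has region $O$.
\end{proof}

For example, along a line segment of interactions, universal approximation can fail precisely on a Cantor set.

\emph{Undecidability and obstructions}.---
Small automata suffice to exclude the two usual forms of a finite characterization, namely an algorithm and a list of obstructions.

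\begin{theorem}\label{thm:undec}
No algorithm decides, given an interaction $H\colon\{0,1\}^{50}\to\mathbb Z$, whether $\mc M(H)$ is a universal approximator.
\end{theorem}

\begin{proof}
We use a standard encoding of Post's correspondence problem by matrices (cf.\ \cite{Pa70,BC03}). Given five pairs $(\mu_j,\nu_j)$ of words over $\{1,2\}$, it is undecidable whether $\mu_{j_1}\cdots\mu_{j_k}=\nu_{j_1}\cdots\nu_{j_k}$ for some non-empty sequence of indices \cite{Ne15}. This remains so if $j_1$ is prescribed, since one can try all five values.

Read the two concatenations as numbers $x,y$ in base $3$. They are equal as words if and only if $x=y$. Appending a pair acts affinely on $(x,y)$, hence linearly on $(1,x,y,x^2,xy,y^2)$. Take these five maps as letters, the vector of the pair $j_1$ as $u$, and $\varphi=1-2(x-y)^2$. This automaton accepts if and only if there is a solution starting with $j_1$. It has $d=6$ and $p=5$, so Eq.~\eqref{eq:n} gives $n=50$. Apply Theorem~\ref{thm:automaton} and clear denominators.
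\end{proof}

By Lemma~\ref{lem:criterion}, the integer-valued interactions that generate universal approximators are recursively enumerable. The others therefore are not, and no sound, effective proof system can certify all of them.

Call a class $\mc C$ of interactions an \emph{obstruction} if $\mc M(\mc C)$ is not a universal approximator. The flip-invariant interactions and the submodular ones are examples. A list of obstructions is \emph{complete} if every $\mc H$ that fails to generate a universal approximator is contained in one of them. Post's criterion \cite{Po41} and Theorem~\ref{thm:spin} are complete lists for their respective problems, with five and four members.

\begin{theorem}\label{thm:continuum}
There are interactions $G_t$ on $45$ spins, for $t\in[0,1]$, such that no $\mc M(G_t)$ is a universal approximator, while $\mc M(\{G_t,G_{t'}\})$ is one whenever $t\neq t'$. Hence every complete list of obstructions has at least continuum many members.
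\end{theorem}

\begin{proof}
Take $d=6$ and $p=0$. Let $G_t$ be the interaction of the normalized version of $u_t=(1,t,t^2,0,0,0)$ and $\varphi_t=(t^2,-2t,1,0,0,0)$. Then $\varphi_t(u_{t'})=(t-t')^2$. No single automaton accepts, so Theorem~\ref{thm:automaton} gives the first claim. For $t\ne t'$, attach the start tile of $G_{t'}$ to the readout of $G_t$. Its output prefers $1$. The argument leading to Eq.~\eqref{eq:transfer} applies with each tile carried by its own interaction, and the remaining conditions of Lemma~\ref{lem:criterion} hold as before. Thus an obstruction contains at most one $G_t$.
\end{proof}

\emph{Outlook}.---
For generated models, universality is a decidable sufficient condition for universal approximation. Our results show that it is also necessary when couplings can have both signs, and that with non-negative couplings no decidable condition is both necessary and sufficient. The difficulty lies entirely in whether entropy can supply a field that the energy does not provide.

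Our interactions have high order and are finely tuned, and we make no claim about efficient representation. What is the least interaction order at which universal approximation becomes undecidable? Does undecidability survive small perturbations of the interaction? It also remains open whether one can decide which distributions the ferromagnetic Ising model approximates \cite{Bu17}.

\clearpage
\section*{Supplemental material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

We prove the correlation inequality used in Theorem~\ref{thm:automaton}. Throughout, the automaton is normalized and does not accept, and $\alpha=0.22$.

A vector $x=b+\xi$ is \emph{valid} if $|\xi|\le\eta$ and $\xi$ is a non-negative multiple of a reachable vector. In particular $b$ is valid. Every valid vector has entries in $[0.2,\alpha]$ and satisfies $\varphi(\xi)\le0$.

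For a non-negative function $W$ on the patterns of a connector, let $W_0=W(\mb0)$ and $W_i=W(\mb a_i)$, and let $W_*$ be the total weight of stray patterns. We call $W$ \emph{tame} if one of the following holds.
\begin{enumerate}
\item[(a)] At most one of $W_1,\dots,W_N$ is non-zero, and it is at most $W_0$.
\item[(b)] There are a valid $x$ and a permutation $\pi$ such that $W_i\le x_{\pi(i)}W_0+W_*$ for $i=1,\dots,N$.
\end{enumerate}
We first show that for tame weights the deficit bounds the error in the signal. We then show by induction that networks produce only tame weights.

\begin{slemma}\label{lem:deficit}
If $W$ is tame, there is a valid $b+\xi$ with
\begin{equation}
|\sigma(W)-W_0\,\xi|\le C\,\Lambda(W).
\end{equation}
\end{slemma}

\begin{proof}
Let $\omega=(W_1,\dots,W_N)$. Then $\sigma(W)$ is the projection of $\omega$ onto $b^\perp$, and $\Lambda(W)=\theta W_0-b\cdot\omega+NW_*$.

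In case (a), take $\xi=0$. Since $N\ge7$ we have $\theta\ge0.28$. Hence $\Lambda(W)\ge0.06\,W_0$, whereas $|\sigma(W)|\le W_0$ and $C\ge20$.

In case (b), let $x=b+\xi$ be the given vector, and write $\omega=W_0x^\pi+W_*\mb1-\delta$, where $\delta$ has non-negative entries. Then
\begin{equation}\label{eq:three}
\Lambda(W)=W_0(\theta-b\cdot x^\pi)+W_*(N-b\cdot\mb1)+b\cdot\delta .
\end{equation}
The vector $\sigma(W)-W_0\xi$ is the projection of $\omega-W_0x$, so its norm is at most
\begin{equation}\label{eq:three2}
W_0|x^\pi-x|+W_*\sqrt N+|\delta| .
\end{equation}
We compare Eqs.~\eqref{eq:three} and \eqref{eq:three2} term by term. For $\pi=\mathrm{id}$ both first terms vanish. Otherwise $|x^\pi-x|\le N\le C(\theta-b\cdot x^\pi)$ by Eq.~\eqref{eq:gap}. Next, $\sqrt N\le0.78N\le N-b\cdot\mb1$. Finally, $|\delta|\le\sum_i\delta_i\le5\,b\cdot\delta$.
\end{proof}

For the induction we enlarge the class of networks in two ways. A spin may be \emph{pinned} to $0$. A tile may be \emph{frozen}, meaning that its output is detached from the spins and set to a constant. The constant is $0$ or $1$ for a readout, and $\mb0$ or a star otherwise. The input of a frozen tile stays attached. Tiles that are not frozen are \emph{live}. Live start tiles and live letters are called \emph{emitters}. The all zero configuration always has positive weight.

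Given a frozen tile, let $Z_o$ be the partition function of the network when this tile is frozen at $o$. We will prove that
\begin{equation}\label{eq:frozen}
\begin{aligned}
Z_1&\le Z_0&&\text{for a readout,}\\
Z_{\mb a_i}&\le x_iZ_{\mb0}\ \text{ for all }i&&\text{otherwise,}
\end{aligned}
\end{equation}
where $x$ is a valid vector that may depend on the network and the tile, but not on $i$. Let $\mathrm{F}(L)$ be the statement that Eq.~\eqref{eq:frozen} holds for every frozen tile of every network with fewer than $L$ live tiles. Note that $\mathrm F(0)$ is vacuous.

In a configuration of positive weight, the output of each emitter is $\mb0$ or a star. Join two spins of value $1$ if both lie on the output of one emitter. We call the connected components the \emph{molecules} of the configuration. A molecule of the network is a molecule of some configuration of positive weight.

For a set $K$ of spins, let $T(K)$ be the set of emitters whose output meets $K$. Let $D(K)$ be the number of input ports, of live or frozen tiles, attached to spins of $K$. Different molecules of one configuration have disjoint sets $T$. A molecule with $T=\emptyset$ is a single spin.

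\begin{slemma}\label{lem:count}
For every spin $v$, the molecules $M\ni v$ of a network satisfy
\begin{equation}
\sum_{M\ni v}\alpha^{|T(M)|}\le1,\qquad
\sum_{\substack{M\ni v\\ |T(M)|\ge2}}\alpha^{|T(M)|}\le 0.2 .
\end{equation}
\end{slemma}

\begin{proof}
Order the emitters and their ports, and explore $M$ starting from $\{v\}$. While some unprocessed emitter has an output port on a spin already found, take the first such emitter and its first such port. Ask which of the two stars through this port the emitter displays, and add the spins of that star. The exploration finds $M$ after $|T(M)|$ binary answers. Each question, and the decision to stop, depends only on earlier answers. The answer strings thus form a prefix-free code, and Kraft's inequality gives $\sum_{M\ni v}2^{-|T(M)|}\le1$. Both claims follow, since $2\alpha\le1$ and $(2\alpha)^2\le0.2$.
\end{proof}

For sets of spins $K\subseteq R$, let $Z(K|R)$ be the total weight of configurations equal to $1$ on $K$ and to $0$ on $R\setminus K$.

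\begin{slemma}\label{lem:remove}
Assume $\mathrm F(L)$, and consider a network with $L$ live tiles. Let $K'\subseteq K$ be unions of molecules of one configuration, with $D(K')\le D(K\setminus K')$. Let $R$ contain $K$ and all output spins of $T(K)$. Then
\begin{equation}
Z(K|R)\le\alpha^{|T(K\setminus K')|}\,Z(K'|R).
\end{equation}
In particular, this holds for $K'=\emptyset$.
\end{slemma}

\begin{proof}
For $A\in\{K',K\}$, form a new network as follows. Freeze every live tile whose output meets $K$ at the value it sees when the spins of $A$ are $1$ and those of $R\setminus A$ are $0$. This is an allowed value, because $A$ is a union of molecules. Then pin all spins of $R$. Let $Y(A)$ be the resulting partition function.

Both $Y(A)$ and $Z(A|R)$ are sums over the spins outside $R$. In corresponding terms, all tiles have the same output, and exactly $D(A)$ input ports are $0$ in the former and $1$ in the latter. By Eqs.~\eqref{eq:tiles} and \eqref{eq:range}, raising one input port from $0$ to $1$ multiplies the value of a tile by a factor between $\frac12\cdot\frac45$ and $\frac12\cdot\frac54$. Therefore
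\begin{equation}\label{eq:YZ}
(2/5)^{D(A)}\,Y(A)\le Z(A|R)\le(5/8)^{D(A)}\,Y(A).
\end{equation}

We pass from $Y(K)$ to $Y(K')$ by resetting to zero, one at a time, the frozen outputs that met $K\setminus K'$. If there is any such output, the networks involved have fewer than $L$ live tiles, so Eq.~\eqref{eq:frozen} applies to each step. Hence
\begin{equation}
Y(K)\le\alpha^{|T(K\setminus K')|}\,Y(K').
\end{equation}
Since $D(K)\ge2D(K')$, we have
\begin{equation}
(5/8)^{D(K)}(5/2)^{D(K')}\le(125/128)^{D(K')}\le1 .
\end{equation}
Combining the last three equations proves the claim.
\end{proof}

\begin{slemma}\label{lem:tame}
Assume $\mathrm F(L)$, and consider a network with $L$ live tiles. Let $U$ be a tuple of its spins indexed by the ports of a connector, possibly with repetitions. Let $W(\mb y)$ be the total weight of configurations with pattern $\mb y$ on $U$. Then $W$ is tame.
\end{slemma}

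\begin{proof}
For a union $K$ of molecules of one configuration, let $R_K$ consist of $K$, the spins of $U$ and the output spins of $T(K)$. If these molecules all meet $U$, then $Z(K|R_K)$ is the total weight of the configurations in which they are exactly the molecules meeting $U$. For a single molecule $M$, Lemma~\ref{lem:remove} gives
\begin{equation}\label{eq:single}
Z(M|R_M)\le\alpha^{|T(M)|}Z(\emptyset|R_M)\le\alpha^{|T(M)|}W_0 .
\end{equation}

Suppose first that all ports of some star $\mb a_i$ lie on one spin $v$. Every other star contains one of these ports but not all of them, so it has weight zero. Eq.~\eqref{eq:single} and Lemma~\ref{lem:count} give $W_i\le W_0$. This is case (a).

From now on, every star involves at least two spins of $U$. Call $i$ \emph{served} if some molecule $M_i$ with $|T(M_i)|=1$ produces, on its own, the pattern $\mb a_i$ on $U$.

\emph{Served indices.} The molecules $M_i$ pairwise intersect, because the stars do. A common spin lies on the outputs of both their emitters. As each has only one emitter, they all have the same emitter $e$. Each $M_i$ is the set of spins on some star $\mb a_{\pi(i)}$ of the output of $e$. The map $\pi$ is injective, since $\pi(i)$ determines $M_i$ and hence $i$.

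In any configuration of positive weight with pattern $\mb a_i$ on $U$, at least two spins of $M_i$ have value $1$. Two ports lie in at most one common star, so $e$ displays $\mb a_{\pi(i)}$. Thus $W_i=Z(M_i|R)$, where $R$ consists of $U$ and the output spins of $e$. This set does not depend on $i$.

Consider the network in which $e$ is frozen and $R$ is pinned, with partition functions $Z_o$ as in Eq.~\eqref{eq:frozen}. It has $L-1$ live tiles. By Eq.~\eqref{eq:YZ}, $W_i\le Y(M_i)$. In the network defining $Y(M_i)$, reset to $0$ the readouts whose output was attached to $M_i$. By $\mathrm F(L)$ this does not decrease the partition function. The result is $Z_{\mb a_{\pi(i)}}$, because freezing a readout at $0$ has the same effect as leaving its output on a pinned spin. Applying $\mathrm F(L)$ to $e$, we find a single valid $x$ such that
\begin{equation}\label{eq:served}
W_i\le Z_{\mb a_{\pi(i)}}\le x_{\pi(i)}Z_{\mb0}\le x_{\pi(i)}W_0
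\end{equation}
for all served $i$. If no index is served, take $x=b$.

\emph{Other indices.} Let $i$ not be served, and consider the configurations with pattern $\mb a_i$ on $U$. If exactly one molecule $M$ meets $U$, then $M$ contains all spins of this star, and $|T(M)|\ge2$. By Eq.~\eqref{eq:single} and Lemma~\ref{lem:count}, such configurations have total weight at most $0.2\,W_0$.

If several molecules meet $U$, let $K$ be their union. Let $M$ be one of them with the smallest $D(M)$, ties being broken by a fixed order. Lemma~\ref{lem:remove} with $K'=M$ gives
\begin{equation}
\begin{split}
Z(K|R_K)&\le\alpha^{|T(K\setminus M)|}Z(M|R_K)\\
&\le\alpha^{|T(K\setminus M)|}Z(M|R_M).
\end{split}
\end{equation}
For fixed $M$, the sum of $\alpha^{|T(K\setminus M)|}$ over all possible $K$ is at most $1$. To see this, list the other molecules by repeatedly taking the one containing the first spin of the star not yet covered, and apply Lemma~\ref{lem:count} at each step. On its own, $M$ produces on $U$ a non-zero pattern properly contained in $\mb a_i$, which is stray. The weights $Z(M|R_M)$ for different $M$ belong to disjoint sets of configurations, so their sum is at most $W_*$. Altogether,
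\begin{equation}\label{eq:unserved}
W_i\le0.2\,W_0+W_* .
\end{equation}

Extend $\pi$ to a permutation. All entries of $x$ are at least $0.2$, so Eqs.~\eqref{eq:served} and \eqref{eq:unserved} give case (b).
\end{proof}

\begin{slemma}\label{lem:final}
$\mathrm F(L)$ holds for all $L$. Moreover, for every spin $v$ of every network, the configurations with $s_v=1$ have at most the total weight of those with $s_v=0$.
\end{slemma}

\begin{proof}
Assume $\mathrm F(L)$, and take a frozen tile in a network with exactly $L$ live tiles. If it is a start tile, Eq.~\eqref{eq:frozen} holds with $x=b+u$. Otherwise delete the tile, and let $W$ be the weight function that the remaining network induces on its input. By Lemmas~\ref{lem:tame} and \ref{lem:deficit}, there is a valid $b+\xi$ with $|\sigma(W)-W_0\xi|\le C\Lambda(W)$.

For a readout, Eqs.~\eqref{eq:norm} and \eqref{eq:Xr} give
\begin{equation}
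\begin{split}
Z_1-Z_0&=\varepsilon\bigl(\varphi(\sigma(W))-\Lambda(W)\bigr)\\
&\le\varepsilon W_0\,\varphi(\xi)\le0 .
\end{split}
\end{equation}
For letter $j$, they give
\begin{equation}
\begin{split}
Z_{\mb a_i}&=b_iZ_{\mb0}+\varepsilon\bigl((B_j\sigma(W))_i-\Lambda(W)\bigr)\\
&\le(b+\xi')_i\,Z_{\mb0},
\end{split}
\end{equation}
where $\xi'=\varepsilon W_0B_j\xi/Z_{\mb0}$. Since $Z_{\mb0}=\sum_{\mb y}2^{-|\mb y|}W(\mb y)\ge W_0$, we have $|\xi'|\le\eta$, so $b+\xi'$ is valid. This proves $\mathrm F(L+1)$, and the first claim follows by induction.

For the second claim, sort the configurations with $s_v=1$ by the molecule $M$ containing $v$. Let $R$ consist of $M$ and the output spins of $T(M)$. By Lemma~\ref{lem:remove}, these configurations have weight $Z(M|R)\le\alpha^{|T(M)|}Z(\emptyset|R)$, and $Z(\emptyset|R)$ is at most the weight of $s_v=0$. Summing over $M$ with Lemma~\ref{lem:count} completes the proof.
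\end{proof}

\end{document}
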